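# Distributed Best Arm Identification in Linear Bandits Under Arbitrary Communication Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small base stations that face the same demand can find the best service to host faster by pooling their observations. We determine, up to polylogarithmic factors, how much of this speedup survives an arbitrary pattern of lost and delayed messages. The task is fixed-confidence best arm identification in a linear bandit with $K$ arms in dimension $d$. The pulls that have reached a node form a partial order $Q$, in which one pull precedes another if its reward could have influenced it. Let $Z_Q(z)$ be the generating polynomial of the chains of $Q$, and let $\zeta(Q)>0$ solve $Z_Q(\zeta)=K$. We show that the effective number of samples is
$$N(Q)=\max\{|Q|/d,\ 1/\zeta(Q)\}.$$
A single algorithm, which knows neither the network nor its failures, lets every node stop once $N(Q)$ exceeds the single-agent hardness $H$ by a polylogarithmic factor. Conversely, there are instances on which, for every pattern, no algorithm succeeds while $N(Q)$ is below $H$ by such a factor, even if it knows the pattern in advance. As an application, we obtain the optimal speedup of a star network with randomly failing links.

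## I. Introduction

An edge server in a small cell network can host only a few services, and the demand for them must be learned from observations. A placement stays in use for a long time, so it is natural to identify the best service with high confidence before deploying it. When rewards are linear in known service attributes, this is best arm identification (BAI) in a linear bandit.

Yahya, Sezgin, and Maghsudi [1] proposed this formulation for $M$ small base stations (SBSs) that cooperate through a macro base station (MBS). Their DistLinGapE algorithm reaches a speedup close to $M$ in simulations with reliable links. They also argue that communication failures can only postpone stopping, and that fully disconnected SBSs fall back to learning alone. This leaves open how fast learning can be between the two extremes.

Counting delivered samples does not answer the question. A sample chosen with outdated information may have been spent on an irrelevant comparison. Counting communication rounds does not answer it either, since after a failure the SBSs hold different information and no longer share rounds.

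In this paper, we show that the right objects to count are chains, that is, sets of pulls in which each could have been chosen with knowledge of the earlier ones. Roughly, keep each pull with probability $1/H$, where $H$ is the hardness of the instance. The best arm can be found once the kept pulls contain $K$ chains in expectation, or once $dH$ pulls have arrived. In the worst case it cannot be found sooner.

### A. Paper Contributions

- We define an effective sample size $N(Q)$ for any pattern of pulls and deliveries. This covers all topologies, losses, delays, crashes, and unequal sampling rates that are independent of the rewards.
- We give an algorithm, ChainBAI, that is correct for every pattern. On every arm set, each node stops once $N(Q)\ge H\cdot\mathrm{polylog}(KMH/\delta)$. Neither $H$ nor the pattern is an input (Theorems 1 and 2).
- We prove a matching lower bound for every pattern separately. It holds against algorithms designed for that pattern, and it allows $K$ to be much larger than $d$ (Theorem 3).
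- We construct an experimental design that competes with every other design on all pairwise comparisons outside a small exceptional set (Proposition 1).
- For a star whose links are up with probability $p$, we show that the optimal speedup is $M\min\{1,\chi^{2/3}+(\chi/d)^{1/2}\}$ with $\chi=pH/M$. This holds up to logarithmic factors, provided $M\le H$ and the expression exceeds one (Corollary 1).

### B. Paper Organization

Section II reviews earlier work, and Sections III and IV give the model and the problem. Section V defines the effective sample size. Section VI presents the algorithm, Section VII the lower bound, and Section VIII applications. Section IX concludes. The longer proofs are in the appendices.

## II. Related Work

### A. BAI in Linear Bandits

Soare et al. [2] connected fixed-confidence linear BAI to experimental design. Xu et al. [3] introduced LinGapE, on which [1] builds. Fiez et al. [4] attained the instance hardness up to logarithmic factors, using a number of phases logarithmic in the inverse of the smallest gap. The number of batches is studied further in [5], [6]. Maiti et al. [7] exhibit a polynomial gap between adaptive and non-adaptive sampling for $\varepsilon$-BAI. In all these works, one learner sees all earlier batches.

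### B. Learning with Limited Communication

Hillel et al. [8] and Tao et al. [9] studied the tradeoff between speedup and rounds for unstructured bandits, and Du et al. [10] treated kernel bandits. They assume reliable, synchronized exchanges. Madhushani et al. [11] allow random link failures and delays, for regret minimization in unstructured bandits.

The closest framework is the graph oracle model of Woodworth et al. [12] for stochastic convex optimization, and our model is its bandit counterpart. Their general lower bounds use the size and depth of the graph, and they note that these bounds can be loose for particular graphs. To our knowledge, no earlier result characterizes BAI for every such graph.

### C. Techniques Used

The causal order is that of Lamport [13]. Our estimates combine Catoni's influence function [14] with inverse propensity scoring, following Camilleri et al. [15]. We use the Kiefer–Wolfowitz theorem [16]. The potential in Proposition 1 is in the spirit of region growing [17]. The lower bound combines pointer chasing [18] with the observation in [2] that poor arms may be needed to separate nearly identical good ones.

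## III. System Model

**Notation.** We write $[K]=\{1,\dots,K\}$ and $L=\lceil\log_2K\rceil$. Logarithms without a base are natural. The letter $C$ denotes absolute constants that may change between occurrences.

### A. Services and Rewards

There are $K\ge2$ services (arms) with distinct contexts $x_1,\dots,x_K$ that span $\mathbb R^d$. A pull of arm $k$ returns an independent reward with mean $x_k^\top\theta^*\in[-1,1]$ and variance at most one. The best arm $a^*$ is unique.

For $c$ in the convex hull $\mathcal X$ of the contexts, define the gap
$$\Delta_\theta(c)=\max_kx_k^\top\theta-c^\top\theta .$$
A *design* is a probability vector $\lambda$ on $[K]$. Put $A(\lambda)=\sum_k\lambda_kx_kx_k^\top$ and
$$\|y\|_\lambda^2=\sup_{\xi\in\mathbb R^d}\{2y^\top\xi-\xi^\top A(\lambda)\xi\}.\tag{1}$$
This equals $y^\top A(\lambda)^{-1}y$ when $A(\lambda)$ is invertible, and it is lower semicontinuous in $\lambda$.

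### B. Communication

The nodes are $M$ SBSs and an MBS. A *pattern* specifies which SBSs make a pull in each time slot, and which transmissions between nodes arrive and when. Messages have unrestricted size. The pattern is arbitrary but fixed in advance. Random patterns that are independent of the rewards and of the algorithm's coins are covered by conditioning.

## IV. Problem Formulation

Each node may announce an arm. Given $\delta\in(0,1/2]$, we require that with probability at least $1-\delta$ no node ever announces a wrong arm. Subject to this, every node should announce as early as possible.

If $\theta$ has a unique best arm $a$, its hardness is
$$H(\theta)=\min_\lambda\max_{k\ne a}\frac{\|x_a-x_k\|_\lambda^2}{\Delta_\theta(x_k)^2}.$$
Otherwise we set $H(\theta)=\infty$. Taking $\xi=\Delta_{\theta^*}(x_k)\theta^*$ in (1) shows that $H(\theta^*)\ge1$.

Under unit Gaussian noise, a single learner that errs with probability at most $\delta$ on every parameter needs at least $H(\theta^*)\log\frac1{2.4\delta}$ pulls in expectation [4]. We therefore say that stopping after $T$ slots on instances of hardness $H$ gives speedup $H/T$.

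## V. Modeling Communication Failures as a Partial Order

The *view* of a node at a given moment is the set of pulls from which information could have reached it, directly or through relays. Let $P_u$ be the view of the SBS that makes pull $u$, just before that pull. Write $u\prec v$ if $u\in P_v$. This is a partial order, and every view is finite and closed downward.

For a view $Q$, let
$$Z_Q(z)=\sum_{\text{chains }S\subseteq Q}z^{|S|},$$
where the empty chain is included. Grouping chains by their last element gives
$$Z_Q(z)=1+z\sum_{u\in Q}Z_{P_u}(z).\tag{2}$$
For nonempty $Q$, let $\zeta(Q)$ be the positive solution of $Z_Q(\zeta)=K$. The *effective sample size* is
$$N(Q)=\max\{|Q|/d,\ 1/\zeta(Q)\},\qquad N(\emptyset)=0.$$

For example, $T\ge L$ sequential pulls have $Z_Q=(1+z)^T$, so $N(Q)\ge T/L$. In contrast, $T$ incomparable pulls have $Z_Q=1+Tz$, so $N(Q)=O(T/d)$.

## VI. The ChainBAI Algorithm

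Each node represents the $K$ arms by a smaller set of centers and samples from a design for those centers. Whenever its chain count doubles, it halves the allowed number of centers. The main difficulty is that a node receives samples from SBSs that used different centers. We resolve this by allowing centers to be mixtures of arms, so that they can be averaged.

The hardness is unknown, so the algorithm runs all guesses $H_q=2^q$, $q\ge1$, together. Set
$$\pi_q=\frac1{2q(q+1)},\quad \Lambda_q=C_1\log\frac{KMH_q}\delta,\quad B_q=\Big\lceil\frac{C_2L^9\Lambda_qH_q}{\pi_q}\Big\rceil,\quad z_q=\frac1{4LB_q}.$$
Here $C_2$ is a sufficiently large absolute constant, and $C_1$ is sufficiently large given $C_2$.

For guess $q$, the *level* of a view $Q$ is $\min\{L,\lfloor\log_2Z_Q(z_q)\rfloor\}$. The level of a pull $u$ is that of $P_u$. Levels depend only on the pattern.

**Lemma 1.** *If $Q$ has level $\ell'\ge1$, then for some $\ell<\ell'$ it contains at least $B_q2^{\ell'-\ell}$ pulls of level $\ell$.*

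*Proof.* Among $Q$ and the views $P_u$ with $u\in Q$, take an inclusion-minimal view $Q'$ of level $\ell'$. All its pulls have level below $\ell'$. If the claim failed, (2) would give
$$2^{\ell'-1}\le Z_{Q'}(z_q)-1<z_q\sum_{\ell<\ell'}B_q2^{\ell'-\ell}\,2^{\ell+1}\le2^{\ell'-1}.\qquad\square$$

### A. Construction of Confidence Sets

Each node keeps a polytope $\mathcal C$, initially $\{\theta:|x_k^\top\theta|\le1\ \forall k\}$. When $\mathcal C$ is nonempty, its width
$$w(y)=\max_{\theta,\theta'\in\mathcal C}y^\top(\theta-\theta')$$
is a seminorm. Every pull $u$ draws its arm $a_u$ from a design $\lambda_u$ with $A(\lambda_u)$ invertible, and receives a reward $r_u$.

A *test* for guess $q$ takes a set $U$ of pulls that is determined by the pattern. For each $u\in U$ it also takes points $c_1^u,\dots,c_K^u$ determined before that pull. For each pair $i,j\in[K]$, define
$$y_u=c_i^u-c_j^u,\qquad\sigma_u(i,j)=\|y_u\|_{\lambda_u},\qquad Y_u=y_u^\top A(\lambda_u)^{-1}x_{a_u}r_u .$$
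For $b\in\mathbb Z$, let
$$U_b=\{u\in U:2^{b-1}<\sigma_u(i,j)\le2^b\},\qquad\alpha_b=2^{-b}\sqrt{\Lambda_q/|U|}.$$
For every pair and every nonempty $U_b$, the test adds to $\mathcal C$ the constraint
$$\Big|\sum_{u\in U_b}\big(\alpha_by_u^\top\theta-\psi(\alpha_bY_u)\big)\Big|\le2\Lambda_q,\tag{3}$$
where $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$.

**Lemma 2.**

*(a) The probability that $\theta^*$ violates some constraint of a given test is at most $2K^2|U|e^{-\Lambda_q}$.*

*(b) Suppose $\mathcal C\ne\emptyset$ after the test. For every pair $i,j$ and every $s\ge0$, there is a set $U'\subseteq U$ containing all $u$ with $\sigma_u(i,j)\le s$ such that*
$$w\Big(\frac1{|U|}\sum_{u\in U'}y_u\Big)\le\beta s,\qquad\beta=16\sqrt{\Lambda_q/|U|}.$$

The proof is in Appendix A.

### B. The Arm Selection Strategy

The optimal design depends on the unknown parameter. The next result supplies a design that competes with all others at once.

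**Proposition 1.** *For every set $S\subset\mathbb R^d$ of $n$ points there is a design $\lambda_S$ with the following property. For every design $\lambda$ and integer $k\ge1$, there is $E\subseteq S$ with $|E|<k$ such that*
$$\|v-v'\|_{\lambda_S}^2\le144\,\frac nk\,\log^3(2n)\,\|v-v'\|_\lambda^2\qquad\text{for all }v,v'\in S\setminus E.\tag{4}$$

The proof is in Appendix A. To define the centers, set
$$\varepsilon=\frac1{30L},\qquad\kappa_\ell=(1+15\varepsilon)^\ell,\qquad n_\ell=750L^22^{L-\ell}.$$
Note that $\kappa_\ell<2$ for $\ell\le L$. Let $F_q=\{\theta\in\mathcal C:H(\theta)\le H_q\}$. A point $c\in\mathcal X$ *serves arm $i$ at level $\ell$* if
$$w(x_i-c)\le\varepsilon\kappa_\ell\Delta_\theta(x_i)\quad\text{and}\quad\Delta_\theta(c)\le\kappa_\ell\Delta_\theta(x_i)\qquad\text{for all }\theta\in F_q.\tag{5}$$

An *$\ell$-sketch* is a list $c_1,\dots,c_K$ with at most $n_\ell$ distinct values, called centers, in which each $c_i$ serves arm $i$ at level $\ell$. The list $c_i=x_i$ is a $0$-sketch. A sketch remains a sketch when $\mathcal C$ shrinks.

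By the Kiefer–Wolfowitz theorem [16], there is a design $\lambda_G$ with $\|x_k\|_{\lambda_G}^2\le d$ for all $k$. If $S_q$ is the current set of centers for guess $q$, the SBS uses
$$\lambda_u=\tfrac12\lambda_G+\sum_{q\ge1}\pi_q\lambda_{S_q}.\tag{6}$$

**Algorithm 1 (ChainBAI, run at every node).** Start with the sketch $c_i=x_i$ for every $q$.

1. *Send.* Every message carries all constraints known to the sender and the records of all pulls in its view. The record of $u$ contains $P_u$, the sketches used, $\lambda_u$, $a_u$, and $r_u$.
2. *Update.* After each message or reward, update the view $Q$ and add the received constraints to $\mathcal C$. Then do the following for each $q$.
   - (a) If $|Q|\ge dB_q$ for the first time, run a test on $dB_q$ pulls of $Q$ with $c_i^u=x_i$.
   - (b) If the level has risen, say to $\ell'$, take a set $U$ of exactly $B_q2^{\ell'-\ell}$ pulls of some level $\ell<\ell'$, as in Lemma 1. Run a test on $U$ with the sketches that those pulls used for guess $q$. If $\ell'<L$, replace the current sketch by an $\ell'$-sketch.
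3. *Announce.* If $\mathcal C\neq\emptyset$ and all its points have the same unique best arm, announce that arm.
4. *Pull.* When the pattern calls for a pull, draw an arm from (6).

The sets $U$ are selected from the partial order alone, and all other choices follow fixed measurable rules. Only finitely many guesses are affected at any time. In the analysis, nodes keep running after announcing. Their later pulls can be omitted, since any node that hears of such a pull also hears the answer.

The following lemma shows that step 2(b) is always possible. Its proof is in Appendix A.

**Lemma 3.** *After the test in step 2(b), the following hold.*

*(a) If $\ell'<L$, an $\ell'$-sketch exists.*

*(b) If $\ell'=L$ and $F_q\ne\emptyset$, all points of $\mathcal C$ have the same unique best arm.*

### C. ChainBAI Sample Complexity

**Theorem 1.** *For every instance and pattern, with probability at least $1-\delta$, the confidence sets of all nodes contain $\theta^*$ at all times. On this event, every announcement is correct.*

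**Theorem 2.** *Let $H\ge H(\theta^*)$. On the event of Theorem 1, every node has announced $a^*$ by the time its view satisfies*
$$N(Q)\ge C\,H\log^{13}\frac{KMH}\delta .$$

The proofs are in Appendices B and C.

## VII. A Matching Lower Bound

**Theorem 3.** *Let $K\ge2$, $4\log_2K\le d\le K$, and $H\ge100d$. There are a set of at most $K$ arms in dimension at most $d$, and a prior on parameters of hardness at most $H$, for which the following holds under unit Gaussian noise. For every pattern and every algorithm, a node with view $Q$ names the best arm with probability at most*
$$\frac{16L}d+\frac{CL^8|Q|}{dH}+\frac{16}K\,Z_Q\Big(\frac{CL^4}H\Big).\tag{7}$$
*The algorithm may know the pattern and the prior, and it may use shared randomness. In particular, with $N(Q)$ computed from $K$ and $d$, the success probability is at most*
$$C\Big(\frac Ld+\frac{L^8N(Q)}H\Big).\tag{8}$$

The proof is in Appendix D.

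Theorems 2 and 3 show that, once $d\ge CL$, the largest hardness that a view can always handle is $N(Q)$ up to polylogarithmic factors. Advance knowledge of the failures therefore gains at most such a factor in the worst case. When $d=O(L)$, the quantity $N(Q)$ is within a factor $O(L)$ of $|Q|$, and the single-agent lower bound already applies.

The lower bound is a worst case over arm sets, and some arm sets are easier. For orthonormal contexts, one exchange already gives speedup about $\sqrt M$ [8].

## VIII. Robustness to Communication Failures

### A. Random Link Failures

Consider the star network of [1], with every SBS pulling in every slot. After the pulls of a slot, each link is up independently with probability $p$. Links that are up first upload and then download.

**Corollary 1.** *Let $3L\le T\le H$, $\rho=\min\{1,pT\}$, and $N_T=MT(\rho^2+\rho/d)$.*

*(a) If $H(\theta^*)\le H$ and $N_T\ge CH\log^{16}(KMH/\delta)$, then under ChainBAI the MBS announces $a^*$ by slot $T$ with probability at least $1-2\delta$.*

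*(b) In the setting of Theorem 3, under any algorithm the MBS names the best arm at slot $T$ with probability at most $C\big(L/d+L^8(T+N_T)/H\big)$.*

*Proof.* Let $Q$ be the view of the MBS after slot $T$.

(a) Put $\tau=\lfloor T/(3L)\rfloor$ and take $L$ consecutive windows of $3\tau$ slots. A link is up at least once in $\tau$ given slots with probability at least $\rho/(12L)$. Call an SBS *active* in a window if its link is up at some time in the first third and at some time in the last third.

Suppose $MT\rho^2\ge N_T/2$. Since $T\le H$, the expected number of active SBSs in a window is at least $M\rho^2/(144L^2)\ge8\log(L/\delta)$. By a Chernoff bound, with probability at least $1-\delta$ every window has at least half this number. The active SBSs then make at least $n=MT\rho^2/(CL^3)$ pulls in each middle third. Choosing at most one such pull from each window gives a chain in $Q$. Hence $Z_Q(1/n)\ge2^L\ge K$, and $N(Q)\ge n$.

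Otherwise $MT\rho/d\ge N_T/2$. Applying the same bound to the links that are up in the last third of the first window gives $|Q|\ge MT\rho/(CL^2)$. In both cases $N(Q)\ge N_T/(CL^3)$, and Theorem 2 applies.

(b) Let $z=CL^4/H$ as in (7). We may assume $zT\le1$ and $2zMT\rho^2\le1/2$, since otherwise the claim is trivial.

Split a potential chain into $r$ maximal runs of pulls by one SBS. Each change of SBS requires two links to be up between the two pulls, and the last pull must be uploaded. These $2r-1$ events involve disjoint sets of link-slot pairs, and each has probability at most $\rho$. The total weight of all possible single runs is $M((1+z)^T-1)\le2zMT$. Therefore
$$\mathbb EZ_Q(z)\le1+\sum_{r\ge1}(2zMT)^r\rho^{2r-1}\le1+4zMT\rho .$$
Also $\mathbb E|Q|\le MT\rho$. Take expectations in (7) and use $K\ge d$. $\square$

For $M\le H$, solving $N_T=H$ gives the optimal speedup at the MBS, up to logarithmic factors:
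$$M\min\Big\{1,\ \chi^{2/3}+\sqrt{\chi/d}\Big\},\qquad\chi=\frac{pH}M,$$
whenever this exceeds one. Here $\chi$ is the expected number of up-slots of a link during the ideal running time $H/M$. A constant number of contacts per SBS in that time thus already gives nearly linear speedup.

### B. Long Outages

Suppose that during $T\ge L$ slots the SBSs can exchange information only at the ends of $R\le\log_2K$ equal periods. Then
$$Z_Q(z)=\Big(1+M\big((1+z)^{T/R}-1\big)\Big)^R .$$
For $zT\le1$, the base lies between $1+zMT/R$ and $1+2zMT/R$. Also $Z_Q(z)\ge(1+z)^T$. Hence $N(Q)$ is within a factor $O(L)$ of
$$T\Big(1+\frac M{\min\{d,K^{1/R}\}}\Big).$$
A constant number of simultaneous contacts can therefore lose a polynomial factor that randomly staggered contacts do not.

## IX. Conclusion and Future Work

For every pattern of communication failures, the size and chain polynomial of a node's view determine, up to polylogarithmic factors, the hardness of the linear BAI problems it can always solve. One algorithm attains this limit on all patterns.

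The result concerns sample complexity. We have not optimized the logarithmic factors, and we do not claim that the designs and sketches can be computed in polynomial time. Efficient implementations with short messages remain open. So do patterns that depend on the rewards, which include the data-triggered schedule of [1].

## Appendix A: Auxiliary Results

### Proof of Lemma 2

(a) List all pulls in time order, breaking ties by SBS index. Given the earlier pulls, $Y_u$ has mean $y_u^\top\theta^*$ and second moment at most $2\sigma_u(i,j)^2$. Since $e^{\pm\psi(t)}\le1\pm t+t^2/2$, for $u\in U_b$ we have
$$\mathbb E\big[e^{\pm(\psi(\alpha_bY_u)-\alpha_by_u^\top\theta^*)}\,\big|\,\text{earlier pulls}\big]\le e^{\alpha_b^2\sigma_u(i,j)^2}\le e^{\Lambda_q/|U|}.$$

Fix $v\in U$. If $\sigma_v(i,j)>0$, let $b$ be the index with $v\in U_b$. This index is determined before pull $v$, and whether a later pull belongs to $U_b$ is determined before that pull. Iterating the last display and using Markov's inequality, the sum in (3) at $\theta^*$, restricted to pulls from $v$ onward, exceeds $2\Lambda_q$ in absolute value with probability at most $2e^{-\Lambda_q}$. Every nonempty $U_b$ has a first element, so a union bound over $v,i,j$ proves (a).

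(b) Constraint (3) gives $w(\sum_{u\in U_b}y_u)\le2^{b+2}\sqrt{\Lambda_q|U|}$. For $s>0$, let $U'$ consist of all $U_b$ with $b\le\lceil\log_2s\rceil$ and all $u$ with $y_u=0$. Summing the geometric series gives $16s\sqrt{\Lambda_q|U|}$. For $s=0$, take only the pulls with $y_u=0$. $\square$

### Proof of Proposition 1

Assume $n\ge2$. Any positive semidefinite matrix $A$ defines a distance on $S$ through (1), possibly with infinite values. For $v\in S$, let $0=r_1(v)<r_2(v)\le\dots\le r_n(v)$ be its distances to the points of $S$. Let $b_v(r)$ be the number of points within distance $r$ of $v$. Define
$$\Phi(A)=\sum_{v\in S}\sum_{j=2}^n\log\Big(\frac j{j-1}\Big)\log r_j(v).$$
The function $\lambda\mapsto\Phi(A(\lambda))$ is lower semicontinuous, bounded below, and finite at the uniform design. Let $\lambda_S$ minimize it.

Fix $\lambda$ and $k$. Put $\alpha=k/(n\log2n)$, $A=A(\lambda_S)$, and $A'=A+\alpha A(\lambda)$. Primes will refer to $A'$. The matrix $A'/(1+\alpha)$ comes from a design, so minimality and scaling give
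$$\Phi(A)-\Phi(A')\le\tfrac12n\log n\,\log(1+\alpha)<k/2 .$$
Since $\log b_v(r)=\sum_{j\ge2}\log\frac j{j-1}\,\mathbf 1\{r_j(v)\le r\}$, the left side equals $\sum_vG(v)$, where
$$G(v)=\int_0^\infty\log\frac{b'_v(r)}{b_v(r)}\,\frac{dr}r .$$
The integrand is nonnegative because $A'\succeq A$.

Suppose that $v,v'$ violate the inequality in (4). Let $D$ and $D'$ be their distances under $A$ and $A'$. Then
$$D'\le\|v-v'\|_\lambda/\sqrt\alpha\le D/(12\log2n).$$
Put $f(r)=\log b_v(r)+\log b_{v'}(r)$, and let $\tilde f$ be the same function for $A'$. For $r<D/2$, the two $A$-balls of radius $r$ around $v$ and $v'$ are disjoint. Both lie inside each of the two $A'$-balls of radius $r+D'$. Thus
$$\tilde f(r+D')\ge2\log\big(b_v(r)+b_{v'}(r)\big)\ge f(r)+\log4 .$$
Using $0\le f\le2\log n$, we obtain
$$\begin{aligned}G(v)+G(v')&\ge\frac2D\int_{D'}^{D/2}\big(f(r-D')+\log4-f(r)\big)\,dr\\&\ge\frac2D\Big[\Big(\frac D2-D'\Big)\log4-2D'\log n\Big]\\&=\log4-\frac{4D'}D\log2n>1 .\end{aligned}$$
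A maximal family of disjoint violating pairs therefore has fewer than $k/2$ members. The set $E$ of their endpoints meets every violating pair. $\square$

### Proof of Lemma 3

We use induction over time. Each $u\in U$ used an $\ell$-sketch $c^u$. The constraints known at that pull have been forwarded, so $c^u$ is also an $\ell$-sketch for the current $\mathcal C$. If $F_q=\emptyset$, then (5) is vacuous and any constant list is a sketch. Assume $F_q\ne\emptyset$.

Put $k=2^{L-\ell'}$ and $\eta=\varepsilon\kappa_\ell\in[\varepsilon,2\varepsilon]$. For $\theta\in F_q$, let $\lambda^\theta$ attain $H(\theta)$. Convexity and the triangle inequality give
$$\|c-c'\|_{\lambda^\theta}\le\sqrt{H_q}\,\big(\Delta_\theta(c)+\Delta_\theta(c')\big)\qquad(c,c'\in\mathcal X).$$
Apply Proposition 1, with competitor $\lambda^\theta$, to the at most $\min\{K,n_\ell\}$ centers of $c^u$. By (5) and (6), there is a set $E_{u,\theta}$ of fewer than $k$ centers such that
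$$\sigma_u(i,j)\le\Gamma\big(\Delta_\theta(x_i)+\Delta_\theta(x_j)\big)\quad\text{whenever }c_i^u,c_j^u\notin E_{u,\theta},\tag{9}$$
where
$$\Gamma^2=\frac{576H_qn_\ell\log^3(2K)}{k\pi_q}.$$
We have $n_\ell/k=750L^22^{\ell'-\ell}$ and $|U|=B_q2^{\ell'-\ell}$. Hence $\beta^2\Gamma^2\le C/(C_2L^4)$, and we choose $C_2$ so that
$$\beta\Gamma\le\varepsilon^2/2.\tag{10}$$

*Part (b).* Here $k=1$, so the sets $E_{u,\theta}$ are empty. Take $\theta\in F_q$ with best arm $a$, and let $i\ne a$. By (9), Lemma 2(b) applies to the pair $(a,i)$ with $s=\Gamma\Delta_\theta(x_i)$ and $U'=U$. Together with (5), this gives
$$w(x_a-x_i)\le(\beta\Gamma+\eta)\Delta_\theta(x_i)<(x_a-x_i)^\top\theta .$$
So arm $a$ beats arm $i$ throughout $\mathcal C$.

*Part (a).* A point $\theta\in\mathcal C$ belongs to $F_q$ exactly when some $a$ and $\lambda$ satisfy $\|x_a-x_i\|_\lambda\le\sqrt{H_q}(x_a-x_i)^\top\theta$ for all $i$. Thus $F_q$ is compact. Let $g_i=\min_{\theta\in F_q}\Delta_\theta(x_i)$, attained at $\theta^i$, and define
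$$D(i,j)=g_i+g_j+w(x_i-x_j).$$
By (5), $w(x_i-c_i^u)\le\eta g_i$. For any arms $t$ and $i$ we have $(x_t-x_i)^\top\theta^i\le g_i$, and therefore
$$\Delta_{\theta^t}(x_i)=g_t+(x_t-x_i)^\top\theta^t\le D(t,i).\tag{11}$$

Call $(i,j)$ *good* if $\sigma_u(i,j)\le2\Gamma D(i,j)$ for at least $(1-\varepsilon)|U|$ pulls $u\in U$. This relation is symmetric. Fix $\theta^0\in F_q$, and put $\bar c_j=|U|^{-1}\sum_uc_j^u\in\mathcal X$.

*Step 1. If $(i,j)$ is good and $x_j^\top\theta^0\ge x_i^\top\theta^0$, then $\bar c_j$ serves arm $i$ at level $\ell'$.*

Write $y=x_i-x_j$, $g=g_i+g_j$, and $D=g+w(y)$. For every $u$ we have $w(y-y_u)\le\eta g$. Lemma 2(b) and (10) give a set $U'$ with $|U'|\ge(1-\varepsilon)|U|$ and
$$w\Big(\frac1{|U|}\sum_{u\in U'}y_u\Big)\le\varepsilon^2D .$$
Averaging over $U'$ gives $w(y)\le\eta g+2\varepsilon^2D$. It follows in turn that $D\le2g$, that $w(y)\le2\eta g$, and that $w(y_u)\le3\eta g$ for all $u$. Adding back the pulls outside $U'$,
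$$w(\bar c_i-\bar c_j)\le2\varepsilon^2g+3\varepsilon\eta g\le5\varepsilon\eta g .$$

Since $y^\top\theta^0\le0$, every $\theta\in F_q$ satisfies
$$\Delta_\theta(x_j)-\Delta_\theta(x_i)=y^\top\theta\le w(y)\le2\eta\big(\Delta_\theta(x_i)+\Delta_\theta(x_j)\big).$$
As $\eta\le1/10$, this yields $\Delta_\theta(x_j)\le(1+5\eta)\Delta_\theta(x_i)$. Taking $\theta=\theta^i$ shows that $g\le3g_i$. Consequently,
$$w(x_i-\bar c_j)\le\eta g_i+15\varepsilon\eta g_i=\varepsilon\kappa_{\ell+1}g_i,$$
$$\Delta_\theta(\bar c_j)\le\kappa_\ell\Delta_\theta(x_j)\le\kappa_{\ell+1}\Delta_\theta(x_i).$$
These imply (5) at level $\ell'\ge\ell+1$.

*Step 2. For every nonempty $V\subseteq[K]$, some point serves at least $\varphi|V|$ arms of $V$ at level $\ell'$, where $\varphi=\varepsilon/(24k)$.*

If some sketch $c^u$ assigns at least $\varphi|V|$ arms of $V$ to one center, that center works. Otherwise, for every $u$ and $\theta$, at most an $\varepsilon/24$ fraction of the arms of $V$ have their center in $E_{u,\theta}$.

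Draw $i,j,t$ independently and uniformly from $V$. Consider the fraction of $u\in U$ for which $c_i^u$ or $c_j^u$ lies in $E_{u,\theta^t}$. Its mean is at most $\varepsilon/12$, so it exceeds $\varepsilon$ with probability at most $1/12$. By symmetry, $D(i,j)\ge\max\{D(t,i),D(t,j)\}$ with probability at least $1/3$.

When this inequality holds and the fraction is at most $\varepsilon$, (9) and (11) show that $(i,j)$ is good. So $(i,j)$ is good with probability at least $1/4$, and it satisfies both hypotheses of Step 1 with probability at least $1/8$. Hence some $\bar c_j$ serves at least $|V|/8\ge\varphi|V|$ arms of $V$.

*Step 3.* Apply Step 2 repeatedly to the arms not yet served. After $s$ applications, at most $Ke^{-\varphi s}$ arms remain. All arms are therefore served by at most $1+(\log K)/\varphi\le1+720L^2k\le n_{\ell'}$ points. $\square$

## Appendix B: Proof of Theorem 1

For each $q$, the network runs at most $(M+1)(L+1)$ tests, each on at most $2KB_q$ pulls. Put $X_q=KMH_q/\delta\ge8$. By Lemma 2(a), the probability that one of these tests excludes $\theta^*$ is at most
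$$4(M+1)(L+1)K^3B_qX_q^{-C_1}\le C_1C_2X_q^{C-C_1}.$$
For large $C_1$, this is at most $1/X_q\le\delta2^{-q}$. Summing over $q$ proves the first claim. If $\theta^*\in\mathcal C$, the only arm that can be announced is $a^*$. $\square$

## Appendix C: Proof of Theorem 2

Choose $q$ with $H\le H_q\le2H$. On the event of Theorem 1, $\theta^*\in F_q$ at every node. Since $8LB_q=O(HL^{10}q^2\Lambda_q)$, the hypothesis gives $N(Q)\ge8LB_q$.

*Case 1: $1/\zeta(Q)\ge8LB_q$.* Then $Z_Q(z_q/2)\ge K$, so $Z_Q(z_q)\ge1+2(K-1)\ge2^L$. The node has reached level $L$, and Lemma 3(b) shows that it has announced.

*Case 2: $|Q|/d\ge8LB_q$.* The node has run the test in step 2(a). The choice of $\lambda_G$ gives $x_kx_k^\top\preceq dA(\lambda_G)$ for all $k$. Hence $A(\lambda_u)\succeq A(\lambda)/(2d)$ for every design $\lambda$, and
$$\sigma_u(a^*,i)\le\sqrt{2dH_q}\,\Delta_{\theta^*}(x_i).$$
For $i\ne a^*$, Lemma 2(b) now gives
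$$w(x_{a^*}-x_i)\le16\sqrt{2\Lambda_qH_q/B_q}\;\Delta_{\theta^*}(x_i)<\Delta_{\theta^*}(x_i).$$
Thus $a^*$ is the unique best arm throughout $\mathcal C$, and the node has announced it. $\square$

## Appendix D: Proof of Theorem 3

### 1) The instance

Let $h=\lfloor\log_2K\rfloor-1$, so that $K/4<2^h\le K/2$. Let $W=2^m$ be the largest power of two with $hW\le d/2$. Then $1\le m\le h$ and $W>d/(4h)$.

A *word* is a sequence $b\in\{\pm1\}^j$ with $0\le j\le h$. We write $|b|=j$, and $b^{(i)}$ for its prefix of length $i$. A *cell* is a pair $(j,v)$ with *layer* $j\in\{0,\dots,h-1\}$ and $v\in\{\pm1\}^m$.

For $|b|<h$, let $\phi(b)$ be the cell in layer $|b|$ given by the last $m$ letters of $b$, padded on the left with $+1$ if necessary. The cells *on* a word $b$ are $\phi(b^{(i)})$ for $i<|b|$.

Take orthonormal vectors $e_0$ and $e_\gamma$, one for each cell $\gamma$. The arms are the *probes* $e_\gamma$ and, for each word $f$ of length $h$,
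$$x_f=e_0+\omega\sum_{j<h}2^{-j}f_{j+1}\,e_{\phi(f^{(j)})},\qquad\omega=\frac1{dH}.$$
These are $hW+2^h\le K$ distinct arms spanning a space of dimension $hW+1\le d$. Draw independent uniform signs $s_\gamma$, and set
$$\theta^*=\tfrac12e_0+\mu\sum_\gamma s_\gamma e_\gamma,\qquad\mu^2=\frac{17h}H\le\frac1{16}.$$
All means lie in $[-1,1]$.

Call $b$ *true* if $b_{i+1}=s_{\phi(b^{(i)})}$ for all $i<|b|$. There is exactly one true word of each length. Let $f^*$ be the one of length $h$. It maximizes every term of $x_f^\top\theta^*$, so $x_{f^*}$ is the best arm. If the longest true prefix of $f$ has length $j<h$, the gap of $x_f$ is at least $2\omega2^{-j}\mu$. Every probe has gap at least $1/4$.

### 2) The hardness is at most $H$

For $|b|<h$, let $t(b)$ be $|b|$ minus the length of its longest true prefix. Assign mass $3^{-t(b)}/(9h)$ to the probe $e_{\phi(b)}$, adding masses when cells coincide. At most $h2^t$ words have $t(b)=t$, so this uses total mass at most $1/3$. Spread another $1/3$ evenly over the probes, and put the rest on $x_{f^*}$. Call this design $\lambda$.

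If $y=\sum_i\alpha_iv_i$ for arms $v_i$ that carry disjoint portions $p_i$ of the mass, then (1) gives $\|y\|_\lambda^2\le\sum_i\alpha_i^2/p_i$. For $f$ and $j$ as above, this yields
$$\|x_{f^*}-x_f\|_\lambda^2\le9h\omega^24^{-j}\Big(4+\sum_{t\ge1}4^{-t}(1+3^t)\Big)=66h\omega^24^{-j}.$$
The ratio to the squared gap is at most $17h/\mu^2=H$. For a probe, $\|x_{f^*}-e_\gamma\|_\lambda^2\le3+3hW\le3d$, so the ratio is at most $48d\le H$.

### 3) The posterior

Change the reward distribution of every arm $x_f$ to $\mathcal N(1/2,1)$. This moves its mean by at most $2\omega\mu$. By the chain rule for relative entropy and Pinsker's inequality, the probability of naming $f^*$ changes by at most $\omega\mu\sqrt{|Q|}\le|Q|/(dH)$. We work in the changed model and condition on all coins of the algorithm.

Below, $P$ denotes either $Q$ or a view $P_u$ with $u\in Q$, and $\mathcal D_P$ denotes its data. Let $S_\gamma$ be the sum of the rewards of probe $e_\gamma$ in $P$. Since $P$ is closed downward, the likelihood is proportional to $\prod_\gamma e^{\mu s_\gamma S_\gamma}$. The signs are therefore independent given $\mathcal D_P$, and each value of $s_\gamma$ has posterior probability at most $e^{\mu|S_\gamma|}/2$.

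Let $p_P(b)$ be the posterior probability that $b$ is true. The cells on $b$ lie in distinct layers, so $p_P(b)$ is a product with one factor for each of them.

Put $\nu=1/(24\mu^2h^3)$. A cell is *heavy in $P$* if it is probed more than $\nu$ times in $P$, and *light* otherwise. Let $\mathcal G_P$ be the event that $\mu|S_\gamma|\le1/h$ for all light cells.

The mean contributes at most $\mu^2\nu\le1/(2h)$ to $\mu|S_\gamma|$. By the Gaussian maximal inequality, the noise in the first at most $\nu$ pulls of a probe contributes more than $1/(2h)$ with probability at most $2e^{-3h}$. There are fewer than $2^{h+1}$ cells, so
$$\mathbb P(\mathcal G_P^c)\le2^{h+2}e^{-3h}\le2^{-h}.\tag{12}$$
On $\mathcal G_P$, each light cell contributes a factor of at most $e^{1/h}/2$ to $p_P(b)$.

### 4) A lost word is hard to find again

Call $b$ *lost in $P$* if some $m$ consecutive cells on $b$ are light in $P$. We claim that for every cell $\gamma$ chosen as a function of $\mathcal D_P$,
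$$\mathbb P\big(\text{some true word }b\text{ is lost in }P\text{ and has }\phi(b)=\gamma\big)\le\frac{10h^3}W.\tag{13}$$

The *successor* of a cell $(i,v)$ is the cell in layer $i+1$ obtained by deleting the first letter of $v$ and appending $s_{(i,v)}$. The cells of the true words follow successors. Let $I(i,\gamma)$ count the cells in layer $i$ that lead to $\gamma$ in zero or more successor steps, and let $I^*=\max_{i,\gamma}I(i,\gamma)$.

We first bound $\mathbb EI^*$ under the prior. Fix $\gamma$ and a layer $i$ below it, and condition on the signs in layers above $i$. The cells of layer $i$ then lead to $\gamma$ independently. Their probabilities sum to $I(i+1,\gamma)$, because each cell has two possible predecessors, each selecting it with probability $1/2$. Hence the conditional mean of $e^{tI(i,\gamma)}$ is at most $\exp((e^t-1)I(i+1,\gamma))$.

Iterate this at most $h-1$ times, starting from $t=1/h$ and using $e^{1/r}-1\le1/(r-1)$ for $r>1$. We get $\mathbb Ee^{I(i,\gamma)/h}\le e$. By Jensen's inequality,
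$$\mathbb EI^*\le h\log(eh^2W)\le3h^2 .$$

Now condition on $\mathcal D_P$ and assume $\mathcal G_P$. Fix $i\ge m$ and a cell $\gamma'$ in layer $i$. Consider the event that $f^*$ passes through light cells in layers $i-m,\dots,i-1$ and then through $\gamma'$. Given the signs below layer $i-m$, this event is either impossible or prescribes the signs of $m$ specific light cells. Its probability is therefore at most $(e^{1/h}/2)^m\le e/W$.

The event that $\gamma'$ leads to $\gamma$ involves only layers $i$ and above, so it is conditionally independent of the preceding event. Summing over $\gamma'$ and $i$ bounds the conditional probability in (13) by $(eh/W)\,\mathbb E[I^*\mid\mathcal D_P]$. Taking expectations and adding (12) gives $3eh^3/W+2^{-h}\le10h^3/W$, as claimed.

Call a pull $u$ *lucky for $b$* if it probes $\phi(a)$ for a proper prefix $a$ of $b$ that is lost in $P_u$. Call $b$ *clean in $P$* if at most $\nu/2$ pulls of $P$ are lucky for it. Cleanness passes to prefixes and to smaller views. Applying (13) to each $P_u$ and using Markov's inequality,
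$$\mathbb P(f^*\text{ is not clean in }Q)\le\frac{20h^3|Q|}{W\nu}\le\frac{Ch^8|Q|}{dH}.\tag{14}$$

### 5) The chain recursion

Call $b$ *tracked in $P$* if it is clean and not lost in $P$. For a fixed $b$, this is determined by $\mathcal D_P$. Extend $\phi$ by $\phi(f)=f$ for words of length $h$, regarded as lying in layer $h$. For a cell or full word $\gamma$ in layer $j$, define
$$T_P(\gamma)=2^j\!\!\sum_{\substack{b:\ \phi(b)=\gamma\\b\text{ tracked in }P}}\!\!p_P(b),\qquad J(P)=\mathbb E\max_\gamma T_P(\gamma).$$
We always have $T_P(\gamma)\le2^h$.

Assume $\mathcal G_P$, and consider a word $b$ in this sum. If no cell on $b$ is heavy, then $j<m$, because $b$ is not lost. There is at most one such word, since $\gamma$ determines it, and it contributes at most $e$.

Otherwise, let $a$ be the longest proper prefix of $b$ for which $\phi(a)$ is heavy. Since $b$ is not lost, $j-|a|\le m$. Thus $a$ and $\gamma$ determine $b$, so the map $b\mapsto a$ is injective on the sum. The later cells on $b$ are light, which gives
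$$2^jp_P(b)\le2e\cdot2^{|a|}p_P(a).$$

More than $\nu$ pulls $u\in P$ probe $\phi(a)$. Those for which $a$ is lost in $P_u$ are lucky for $b$, so there are at most $\nu/2$ of them. For all the others, $a$ is tracked in $P_u$. Therefore, on $\mathcal G_P$,
$$\max_\gamma T_P(\gamma)\le e+\frac{4e}\nu\sum_{u\in P}\ \sum_{\substack{a:\ u\text{ probes }\phi(a)\\a\text{ tracked in }P_u}}2^{|a|}p_P(a).$$

The conditions on $a$ in the inner sum are determined by $\mathcal D_{P_u}$. By the tower property, we may replace $p_P(a)$ by $p_{P_u}(a)$ when taking expectations. The inner sum then has mean at most $J(P_u)$. Using (12) on the complement of $\mathcal G_P$, we obtain
$$J(P)\le4+\frac{4e}\nu\sum_{u\in P}J(P_u).$$
By (2) and induction on $|P|$,
$$J(Q)\le4Z_Q(4e/\nu),\qquad4e/\nu\le4500h^4/H.\tag{15}$$

### 6) The final answer

We may assume that the node names a full word $\hat f$, which is a function of $\mathcal D_Q$. If $\hat f=f^*$, one of the following occurs.

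- The word $f^*$ is not clean in $Q$. This is bounded by (14).
- The word $\hat f$ is true and lost in $Q$. On $\mathcal G_Q$, every lost word has posterior probability at most $e/W$. So this event has probability at most $e/W+2^{-h}\le16L/d$.
- The word $\hat f$ is true and tracked in $Q$. By (15), this has probability at most $2^{-h}J(Q)\le16Z_Q(4e/\nu)/K$.

Adding these bounds and the error from changing the model proves (7).

For (8), let $z=CL^4/H$. If $z\le\zeta(Q)$, convexity gives $Z_Q(z)\le1+Kz/\zeta(Q)\le1+KzN(Q)$. Then (8) follows from $|Q|/d\le N(Q)$ and $K\ge d$. If $z>\zeta(Q)$, then $zN(Q)>1$ and (8) is trivial. $\square$
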